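# The Speed of Learning in Wireless Networks with Changing Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed capacity maximization with $n$ links and $k\le n$ channels. A link sees which channels are available to it and whether its own transmissions succeed. Interference is given by an $O(1)$-independent conflict graph, which covers the SINR model with uniform power. Links share a clock and know $n$, and all guarantees hold in expectation.

We introduce a quantity $\Phi_T$ that describes how much of the capacity of a given network can be learned in $T$ steps. For static availabilities and $T\ge 64\log n$, one simple protocol has throughput $\Omega(\Phi_{T/\log n})$ on every network. Conversely, if all awake links have the same channels, every anonymous protocol has throughput $O(\Phi_T)$, even if it is designed for the network at hand. In this case our protocol is instance-optimal up to a logarithmic slowdown, which is unavoidable. The optimal worst-case approximation factor of anonymous protocols is $\Theta(1+\sqrt{n/T})$, so a constant factor takes $\Theta(n)$ steps.

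The same method needs no stochastic assumptions when availabilities change. If an oblivious adversary chooses them, and a channel that becomes available to a link remains so for $\tau\ge12$ steps with $\tau$ known, we obtain an $O(1+\sqrt{n/\tau})$-approximation of the per-step optimum. No protocol, anonymous or not, can improve this by more than a factor $O(\sqrt{\log n})$.

## 1 Introduction

In a secondary spectrum system, a database tells each user which channels the licensed primary users currently leave free at its location. The secondary users must then share these channels without central control. Dams, Hoefer, and Kesselheim [5] showed that simple learning rules can do this. If every link runs a sleeping-experts algorithm on the success or failure of its own transmissions, the throughput converges to a constant fraction of the optimum in polynomial time.

Their result requires availabilities that are stochastically independent among links, and they name the removal of this assumption as a major open problem. The assumption is restrictive because one primary user can take a channel away from many links at once. On the other hand, primary users do not come and go in every time slot. If the links learn faster than the spectrum changes, correlation should not matter.

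This leads to a basic question about learning in wireless networks. How much throughput can links reach in $T$ steps from success and failure alone? Regret bounds give polynomial convergence times, but they do not tell us whether the slowness comes from the algorithms or from the feedback. Nor do they tell us which networks are easy.

We answer this question for each individual static network in which the awake links have the same channels, which includes the classical single-channel problem. For general availabilities, we determine how long they must last for a constant-factor approximation to survive arbitrary correlation. Both answers are tight up to a logarithmic factor in time.

### 1.1 Contribution and Related Work

The *load* of a link on a channel is the number of channels it has, plus the interference it would suffer if all links that have this channel used it. We define $\Phi_T$ as the largest expected size of a random feasible schedule that uses each link-channel pair with probability at most $T$ divided by its load. For an undirected, unweighted graph and one channel, $\Phi_1$ is the Caro–Wei bound $\sum_v 1/(1+\deg v)$ [4, 18]. For $T\ge 2n$, it is the optimum.

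Our main result is that $\Phi_T$ is the learning curve of the network. In Section 3 we give a protocol with throughput $\Omega(\Phi_{T/\log n})$ for all static availabilities and all $T\ge64\log n$. In Section 4 we show that, when all awake links have the same channels, no anonymous protocol exceeds $O(\Phi_T)$. This bound holds for every $O(1)$-independent conflict graph separately. The protocol may know the graph and use shared randomness and randomly assigned unique identifiers. A link only lacks the knowledge of which vertex it is.

Evaluating the curve gives the optimal approximation factors of anonymous protocols:

- $\Theta(1+\sqrt{n/T})$ in the SINR model with uniform power;
- $\Theta((1+\log n/\log T)^2)$ in unit-disk graphs with one channel, for $T\ge\log^2 n$.

Polynomial convergence time is therefore inherent in the feedback model, even in unit-disk graphs.

For availabilities that are chosen by an oblivious adversary and last at least $\tau\ge12$ steps, we obtain a factor of $O(1+\sqrt{n/\tau})$. This is constant for $\tau\ge n$, without any independence across links, channels, or time. We complement it with a lower bound of $\Omega(\sqrt{n/(\tau\log n)})$, which uses $n$ channels and holds for all protocols. The upper bound does not subsume the theorem of [5], where independent availabilities may change in every step.

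Learning for capacity maximization goes back to Andrews and Dinitz [1] and Dinitz [7]. Ásgeirsson and Mitra [2] proved a constant factor for uniform power. The analyses in [5, 6] need average regret $O(1/n)$, which even a $\sqrt T$ regret bound provides only after order $n^2$ steps. For links that join and leave a single channel and stay long enough, [6] loses a factor $O(\log n)$. The lower bounds in [5] concern particular no-regret sequences rather than all protocols. Learning in changing populations has also been studied for smooth games [9, 13].

With more information, much faster algorithms exist. Pei and Vullikanti [14] use carrier sensing and known link lengths to reach a constant factor in polylogarithmic time per length class. Halldórsson and Konrad [10] attain the Caro–Wei bound up to a constant in one round of a beeping model, and show that it is an $O((\log n/\log\log n)^2)$-approximation in unit-disk graphs. Our unit-disk calculation extends theirs from $\Phi_1$ to $\Phi_T$.

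Several of our tools are known. The protocol combines the probability sweep of Bar-Yehuda, Goldreich, and Itai [3] with a backoff rule that doubles and halves a window [16]. This rule is closely related to mirror descent with a logarithmic barrier [9]. We compare attempts with successes and with the optimum as in [2, 5, 7]. The instance-wise lower bound borrows the ghost sample of Vapnik and Chervonenkis [17]. The lower bound for changing availabilities adapts the hidden-item construction of Dobzinski, Nisan, and Oren [8] and their reduction from set disjointness.

## 2 Formal Description

### 2.1 General Problem Statement

There is a set $V$ of $n\ge2$ links and a set $K$ of $k\le n$ channels. If there are more channels than links, we add links that never have a channel. Logarithms are to base 2.

A *conflict graph* assigns weights $b_u(v)\in[0,1]$, with $b_v(v)=0$. If $L$ is the set of links transmitting on a channel, then $v\in L$ succeeds if and only if $\sum_{u\in L}b_u(v)<1$. The set $L$ is *feasible* if all its links succeed. An instance with the non-strict inequality of [5] takes this form after scaling the weights down slightly and truncating them at 1.

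**Definition 1 (cf. [2, 5]).** A conflict graph is *$C$-independent* with parameter $\gamma>0$ if every feasible set $L$ has a subset $L'$ with $|L'|\ge\gamma|L|$ and $\sum_{v\in L'}b_u(v)\le C$ for all $u\in V$.

We put $\Gamma=\max\{1,C/\gamma\}$ and treat it as a constant. Our bounds depend polynomially on $\Gamma$, and the protocol does not need to know it. Unit-disk graphs have $\Gamma\le5$. In the SINR model with uniform power, the weights are the affectances and $\Gamma=O(1)$ [2]. Without noise, they are $b_u(v)=\min\{1,\beta(d_{v,v}/d_{u,v})^\alpha\}$ for $u\ne v$. Here $d_{u,v}$ is the distance from the sender of $u$ to the receiver of $v$, $\alpha$ is the path-loss exponent, and $\beta$ is the SINR threshold.

A *pair* is an element $e=(v,\kappa)$ of $V\times K$. A *schedule* is a set of pairs in which every link occurs at most once and the links on each channel form a feasible set. For a set $P$ of pairs, $\mathrm{OPT}(P)$ is the maximum size of a schedule contained in $P$. Subsets of schedules are schedules, so $\mathrm{OPT}$ is subadditive.

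In each step, a link sees its available channels and transmits on at most one of them. If it transmits, it learns whether it succeeded. Otherwise it learns nothing. Links know $n$ and the number of the current step. The *throughput* over $T$ steps is the expected number of successes divided by $T$. We compare it with $\overline{\mathrm{OPT}}=\frac1T\sum_t\mathrm{OPT}(A_t)$, where $A_t$ is the set of pairs available in step $t$.

Availabilities are *static* if $A_t=P$ for all $t$. They are *$\tau$-persistent* if, for every pair, each maximal interval of steps in $\{1,\dots,T\}$ during which it is available has length at least $\tau$. Intervals of different pairs need not be aligned. The sequence $(A_t)$ does not depend on the random choices of the protocol.

We use $C$-independence only through the following lemma. For a nonnegative vector $q$ indexed by pairs and for $e=(v,\kappa)$, write $b(q,e)=\sum_u b_u(v)\,q_{u,\kappa}$ and $\|q\|=\sum_e q_e$.

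**Lemma 1.** *For every $\theta>0$, a schedule contains at most $\Gamma\|q\|/\theta$ pairs $e$ with $b(q,e)\ge\theta$.*

*Proof.* The links of such pairs on channel $\kappa$ form a feasible set $L$. With $L'$ from Definition 1,
$$\theta\gamma|L|\le\sum_u q_{u,\kappa}\sum_{v\in L'}b_u(v)\le C\sum_u q_{u,\kappa}.$$
Summing over the channels gives the claim. □

### 2.2 Learnable Capacity

For a set $P$ of pairs and bounds $\pi_e\ge0$, let $\Phi(P,\pi)$ be the maximum of $\mathbb E|I|$ over random schedules $I\subseteq P$ with $\Pr[e\in I]\le\pi_e$ for all $e\in P$. This quantity is monotone in $\pi$. Keeping each pair of $I$ with probability $c$ shows that
$$\Phi(P,c\pi)\ge c\,\Phi(P,\pi)\qquad\text{for }0\le c\le1.\tag{1}$$

**Definition 2.** The *load* of $e=(v,\kappa)\in P$ is
$$\lambda_e(P)=|\{\kappa':(v,\kappa')\in P\}|+\sum_{u:(u,\kappa)\in P}b_u(v).$$
For $s>0$, the *learnable capacity* $\Phi_s(P)$ is $\Phi(P,\pi)$ with $\pi_e=s/\lambda_e(P)$.

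Note that $1\le\lambda_e(P)<2n$. A lower bound for an individual network must prevent the protocol from hard-wiring an optimal schedule. The following definition does so.

**Definition 3.** An *anonymous protocol* consists of $n$ programs, which are assigned to the links by a uniformly random permutation. The programs may differ, may use private and shared random bits, and may depend on the entire instance. During the execution, a program observes only the clock, its available channels, and its own feedback.

This includes any learning algorithm that all links run on their own availabilities and feedback, as in [2, 5, 7]. It excludes side information such as a link's own position or length.

## 3 Convergence with Probing and Backoff

In this section we prove the two positive results. In both, all links run the same program.

**Theorem 1.** *There is a protocol, depending only on $n$, with the following guarantees for all static availabilities $P$. Its throughput over the first $T$ steps is*

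*(a) $\Omega(\Phi_{T/\log n}(P))$ for every $T\ge64\log n$, and*

*(b) $\Omega\big(\mathrm{OPT}(P)/(1+\sqrt{n/T})\big)$ for every $T\ge4$.*

**Theorem 2.** *For every $\tau\ge12$ there is a protocol, depending only on $n$ and $\tau$, that has throughput $\Omega\big(\overline{\mathrm{OPT}}/(1+\sqrt{n/\tau})\big)$ on every $\tau$-persistent availability sequence.*

In a regret analysis, each of the $n$ links contributes an additive error, even if the link is useless. We avoid these errors by letting a pair take part in learning only after it has succeeded once. That success pays for its error.

Both protocols consist of *frames*. A frame has an even parameter $h\ge2$ and lasts $2h$ steps. Let $P^0$ be the set of pairs available in its first step, and let $k_v$ be the number of channels that link $v$ has in $P^0$. Put $\ell=\lceil\log 2n\rceil$. We define *scales* $R_1,\dots,R_h$ as follows. For odd $t$, let $R_t=\sqrt{nh}$. The scales $R_2,R_4,\dots$ run cyclically through $2^\ell,2^{\ell-1},\dots,1$.

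**Probing (first $h$ steps).** In step $t$, link $v$ is silent if $k_v>R_t$. Otherwise it selects at most one of its channels in $P^0$, each with probability $1/(4R_t)$, and transmits if that channel is still available. Selections are independent across links and steps. Let $D$ be the set of pairs with a successful probe.

**Backoff (last $h$ steps).** Every $e\in D$ starts *active*, with window $w_e=h/4$. In each step, link $v$ proceeds as follows.

1. It retires its active pairs whose channel is unavailable.
2. It computes the sum $r_v$ of $1/w_e$ over its active pairs. It transmits on at most one of them, choosing $e$ with probability $1/(w_e\max\{1,r_v\})$.
3. After a success on $e$, it halves $w_e$. After a failure, it doubles $w_e$, and retires $e$ if $w_e$ has reached $h/2$.

Windows may fall below 1. A retired pair keeps its last window. A link with $r_v\ge1$ transmits with certainty.

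We first analyze one frame. Let $P\subseteq P^0$ be the set of pairs that are available throughout the frame. For $e\in P$, put
$$\lambda_e=\lambda_e(P^0),\qquad \pi_e=\sum_{t\le h:\ R_t\ge\lambda_e}\frac1{R_t},$$
and let $\varphi=\Phi(P,\pi)$. Step 2 alone gives $\pi_e\ge2^{-\ell}\ge1/(4n)$. We show that probing finds a schedule of size $\Omega(\varphi)$, and then that backoff turns it into throughput.

**Lemma 2.** $\mathbb E[\mathrm{OPT}(D\cap P)]\ge\varphi/(43\Gamma)$.

*Proof.* Let $x_e\le\pi_e$ be the marginals of a random schedule attaining $\varphi$, with $x_e=0$ outside $P$. Then $\|x\|=\varphi$ and $\sum_\kappa x_{v,\kappa}\le1$ for all $v$. Call $e$ *good* if $b(x,e)<2\Gamma$. By Lemma 1, every schedule has at most $\varphi/2$ pairs that are not good. Hence $\sum_{e\text{ good}}x_e\ge\varphi/2$.

For the analysis, *mark* each probe of a pair $e\in P$ in a step with $R_t\ge\lambda_e$ independently with probability $x_e/(2\Gamma\pi_e)$. In such a step $k_v\le R_t$, so $e$ is probed with probability exactly $1/(4R_t)$. The expected number of marked probes of $e$ is therefore $x_e/(8\Gamma)$.

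Condition on a marked probe of a good pair $e=(v,\kappa)$ in step $t$. This does not affect other links or other steps. Markov's inequality gives three bounds.

- The probe fails with probability at most $\lambda_e/(4R_t)\le1/4$.
- Link $v$ has another marked probe with probability at most $\sum_{\kappa'}x_{v,\kappa'}/(8\Gamma)\le1/8$.
- The other links that have a marked probe on $\kappa$ have total weight at least 1 on $v$ with probability at most $b(x,e)/(8\Gamma)\le1/4$.

Keep $e$ if none of these events occurs, which has probability at least $3/8$. The kept pairs form a schedule in $D\cap P$. Its expected size is at least $\frac38\cdot\frac1{8\Gamma}\cdot\frac\varphi2\ge\varphi/(43\Gamma)$. □

**Lemma 3.** *Let $S$ be the number of successes in the frame. Conditioned on any outcome of the probing steps, $\mathbb E[S]\ge h\cdot\mathrm{OPT}(D\cap P)/(32\Gamma)$.*

*Proof.* All expectations are conditioned on the probing steps. Let $q_e$ be the expected number of backoff attempts on $e$. A window never exceeds twice its initial value, so during backoff a pair has at most one more failure than it has successes. Every pair in $D$ also has a successful probe. Thus
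$$\|q\|\le2\,\mathbb E[S].\tag{2}$$

Fix $e=(v,\kappa)\in D\cap P$. For a backoff step $t$, let $F_t$ indicate that the other links transmitting on $\kappa$ have total weight at least 1 on $v$. Then $\mathbb E\sum_tF_t\le b(q,e)$. Let $\chi_t$ indicate that $e$ is active and $r_v<1$.

Given the history, the choice of $v$ is independent of $F_t$. If $e$ is active, the expected change of $w_e$, given the history and $F_t$, is
$$\frac{1}{w_e\max\{1,r_v\}}\Big(w_eF_t-\frac{w_e}2(1-F_t)\Big)=\frac{3F_t-1}{2\max\{1,r_v\}}\le\frac{3F_t-\chi_t}2 .$$
The last bound also holds if $e$ is retired, since then $w_e$ does not change and $\chi_t=0$. Summing over the steps, the final window $w_e^*$ satisfies
$$\mathbb E\Big[2w_e^*+\sum_t\chi_t\Big]\le\frac h2+3\,b(q,e).$$

The expression in brackets is at least the number of backoff steps with $r_v<1$. Indeed, if $e$ is never retired, this number is $\sum_t\chi_t$. If $e$ is retired, then $2w_e^*=h$, because $e\in P$ never becomes unavailable. Consequently, if $b(q,e)<h/12$, link $v$ makes at least $h/4$ backoff attempts in expectation.

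Now take a maximum schedule in $D\cap P$. Its pairs belong to distinct links, so at most $4\|q\|/h$ of them have $b(q,e)<h/12$. By Lemma 1, there are at most $12\Gamma\|q\|/h$ others. Hence $\mathrm{OPT}(D\cap P)\le16\Gamma\|q\|/h$, and (2) completes the proof. □

Together, the two lemmas give
$$\mathbb E[S]=\Omega(h\varphi).\tag{3}$$
It remains to compare $\varphi$ with the optimum. Pairs of small load are found at scale $\sqrt{nh}$. If a schedule has many pairs of large load, then many pairs are available, and these are useful in their own right.

**Lemma 4.** *We have $|P|\le4n\varphi$ and*
$$\mathrm{OPT}(P)\le\big(1+2\sqrt{n/h}\big)\varphi+\frac{4\Gamma|P^0|}{\sqrt{nh}}.$$

*Proof.* Identify the links with $\mathbb Z_n$ and the channels with a subset of $\mathbb Z_n$. For a uniformly random $j$, the pairs of the form $(v,v+j)$ in $P$ are a schedule with marginals $1/n$. Since $\pi_e\ge1/(4n)$, inequality (1) yields $\varphi\ge|P|/(4n)$.

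Next, let $R=\sqrt{nh}$ and take a maximum schedule in $P$. Its pairs with $\lambda_e\le R$ have $\pi_e\ge h/(2R)$. By (1), there are at most $\max\{1,2R/h\}\varphi$ of them. Every other pair has $k_v>R/2$ or $b(\mathbf 1_{P^0},e)>R/2$. The first condition holds for at most $2|P^0|/R$ links. By Lemma 1, the second holds for at most $2\Gamma|P^0|/R$ pairs of the schedule. □

*Proof of Theorem 1.* Run frames with $h=2,4,8,\dots$. The frame with parameter $h$ ends at step $4h-4$. For $T\ge4$, the last complete frame therefore has $h>T/8$. By (3), the throughput is $\Omega(\varphi)$, where $\varphi$ belongs to this frame.

Since $P^0=P$, Lemma 4 gives $\mathrm{OPT}(P)=O((1+\sqrt{n/h})\varphi)$. This proves (b).

For (a), note that $\ell+1\le4\log n$. The number of complete cycles through the powers of two is thus
$$\Big\lfloor\frac h{2(\ell+1)}\Big\rfloor\ge\Big\lfloor\frac T{64\log n}\Big\rfloor\ge\frac T{128\log n}.$$
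Each cycle contains a scale in $[\lambda_e,2\lambda_e)$. Hence $\pi_e\ge T/(256\lambda_e\log n)$, and (1) gives $\varphi\ge\Phi_{T/\log n}(P)/256$. □

*Proof of Theorem 2.* Run frames with the fixed parameter $h=2\lfloor\tau/12\rfloor$, so that $6h\le\tau\le12h$. For every integer $f$, let frame $f$ consist of steps $2h(f-1)+1,\dots,2hf$. For frames within $\{1,\dots,T\}$, define $P_f^0$, $P_f$ and $\varphi_f$ as above. For all other frames, let these sets be empty and let $\varphi_f=0$.

An interval that meets frame $f$ but contains neither frame $f-1$ nor frame $f+1$ has length less than $6h$. By persistence, $A_t\subseteq P_{f-1}\cup P_{f+1}$ for every step $t\in\{1,\dots,T\}$ of frame $f$. It follows that
$$\sum_t\mathrm{OPT}(A_t)\le4h\sum_f\mathrm{OPT}(P_f)
\qquad\text{and}\qquad
\sum_f|P_f^0|\le2\sum_f|P_f|\le8n\sum_f\varphi_f .$$
Summing the second bound of Lemma 4 over the frames, we get
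$$\sum_t\mathrm{OPT}(A_t)\le4h\big(1+34\Gamma\sqrt{n/h}\big)\sum_f\varphi_f .$$
By (3), the expected number of successes is $\Omega(h\sum_f\varphi_f)$. □

## 4 Lower Bounds

We first show that learnable capacity bounds what anonymous protocols can achieve on each individual network. We say that static availabilities are *common* if $P=U\times M$ for a set $U$ of awake links and a set $M$ of channels. With one channel, static availabilities are always common.

**Theorem 3.** *For every conflict graph, all common availabilities $P$, and every $T\ge1$, each anonymous protocol has at most $576\,\Gamma\,\Phi_T(P)$ successes in expectation in each of the first $T$ steps.*

The intuition is that links without a success cannot be told apart. A link of large load is then usually drowned out by links that act as it does. The difficulty is that successful links can fall silent. This lets further links succeed and may start a cascade, and a protocol can correlate its transmissions over time to encourage this. We will bound the effect of cascades by a fraction of the quantity that we are estimating.

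We may assume that $M=K$ and $m=|U|\ge2$, since for a single awake link $\Phi_T(P)=1$. Put $d_v=\sum_{u\in U}b_u(v)$, so that $(v,\kappa)$ has load $k+d_v$. For $X\subseteq U$, write $\mathrm{cap}(X)=\mathrm{OPT}(X\times K)$.

A *slot* is an element of $\{1,\dots,T\}\times K$. There are $N=Tk$ slots. A *plan* is a set of slots with at most one slot per step. Once all random bits and the assignment of programs are fixed, let $\sigma_v$ be the plan that link $v$ carries out if all its attempts fail. The link follows $\sigma_v$ up to and including its first success. Since the protocol is anonymous and availabilities are common, $(\sigma_v)_{v\in U}$ is *exchangeable*, that is, its distribution is invariant under permutations of $U$.

For $Z\subseteq U$, consider the following *elimination process*. Links outside $Z$ are silent. Each link in $Z$ follows its plan until its first success and is silent afterwards. Let $W_t(Z)$ be the set of links that succeed in the first $t$ steps, and let $W(Z)=W_T(Z)$. The successes of one step form a schedule, so
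$$|W(Z)|\le T\cdot\mathrm{cap}(W(Z)).\tag{4}$$

**Lemma 5.** *Consider any execution in which the links of $Z$ follow their plans up to and including their first success, and all other behavior is arbitrary. Then every link of $Z$ that succeeds in the first $t$ steps belongs to $W_t(Z)$.*

*Proof.* We use induction on $t$. Suppose that $v\in Z\setminus W_{t-1}(Z)$ succeeds in step $t$ of the execution. By induction, no link of $Z\setminus W_{t-1}(Z)$ has succeeded earlier in the execution, so all of them follow their plans in step $t$. Every transmission in step $t$ of the elimination process, including that of $v$, therefore also occurs in the execution. Thus $v$ succeeds in the elimination process. □

In particular, all links that succeed under the protocol within $T$ steps lie in $W(U)$. It suffices to bound $\mathbb E[\mathrm{cap}(W(U))]$.

To separate the plan of a link from the process around it, we use a random half of the links. Let $Z$ be a uniformly random subset of $U$ of size $\lfloor m/2\rfloor$, independent of the plans. For $v\in U$, let $J_v$ be the set of slots $(t,\kappa)$ with
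$$\sum_{u\in Z\setminus W_{t-1}(Z):\ (t,\kappa)\in\sigma_u}b_u(v)<1.\tag{5}$$
Call $v$ *heavy* if $\sum_{u\in W(Z)}b_u(v)\ge4\Gamma N$, and *light* otherwise. Both $J_v$ and this classification are determined by $Z$ and the plans of the links in $Z$. Let $X$ be the set of light links $v\notin Z$ with $\sigma_v\cap J_v\ne\emptyset$.

**Lemma 6.** *For exchangeable plans and $d_v>0$, we have $\Pr[v\in X]\le72\,\Gamma N/d_v$.*

*Proof.* Condition on the multiset of the $m$ plans. They are then assigned to $U$ by a uniformly random bijection. For a set $J$ of slots, let $\mu(J)$ be the fraction of plans that meet $J$, and let
$$Y_J=\sum_{u\in U}b_u(v)\,\xi_u,\qquad\text{where }\ \xi_u=\mathbf 1[u\in Z]\cdot\mathbf 1[\sigma_u\cap J\ne\emptyset].$$
Since $\Pr[u\in Z]\ge1/3$, we have $\mathbb E[Y_J]\ge\mu(J)d_v/3$ for every fixed $J$.

We use the following facts on negative association [11]. The membership indicators of a uniformly random subset of fixed size are negatively associated. The property is preserved by joining independent families and by applying nondecreasing functions to disjoint subfamilies. It implies $\mathbb E\prod_u f_u(\xi_u)\le\prod_u\mathbb E f_u(\xi_u)$ for nonnegative nonincreasing functions $f_u$.

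The $\xi_u$ indicate the intersection of two independent uniform subsets of fixed sizes, so they are negatively associated. Using $1-e^{-b}\ge b/2$ for $b\in[0,1]$, we obtain
$$\mathbb E\big[e^{-Y_J}\big]\le e^{-\mathbb E[Y_J]/2}\le e^{-\mu(J)d_v/6}.$$
Let $\Delta=\max_J\big(\mu(J)d_v/6-Y_J\big)$. Taking $J=\emptyset$ shows that $\Delta\ge0$. There are $2^N$ sets $J$, so Jensen's inequality gives
$$\mathbb E[\Delta]\le\ln\sum_J\mathbb E\big[e^{\mu(J)d_v/6-Y_J}\big]\le N\ln2\le N.$$

Suppose that $v$ is light. The links of $W(Z)$ contribute less than $4\Gamma N$ to $Y_{J_v}$. Every other contributing link appears in the sum (5) for at least one slot of $J_v$, so these links contribute at most $N$ in total. Therefore
$$\mathbb E\big[\mu(J_v)\,\mathbf 1[v\text{ light}]\big]\le\frac6{d_v}\big(4\Gamma N+N+\mathbb E[\Delta]\big)\le\frac{36\,\Gamma N}{d_v}.$$

Finally, condition on a set $Z$ with $v\notin Z$ and on the plans assigned to $Z$. Then $\sigma_v$ is uniform among at least $m/2$ remaining plans. It meets $J_v$ with probability at most $2\mu(J_v)$, and the claim follows. □

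*Proof of Theorem 3.* Let $\Psi\le m$ be the supremum of $\mathbb E[\mathrm{cap}(W(U))]$ over all exchangeable distributions of plans. Fix any such distribution.

Suppose that $v\in W(U)\setminus Z$, and let $(t,\kappa)\in\sigma_v$ be the slot of its success in the elimination process on $U$. Lemma 5, applied to this process, gives $W_{t-1}(U)\cap Z\subseteq W_{t-1}(Z)$. So all links counted in (5) transmit together with $v$, and hence $(t,\kappa)\in J_v$. Thus $v$ is heavy or belongs to $X$.

Let $B$ be the set of heavy links. The set $Z$ is independent of $W(U)$ and omits each link with probability at least $1/2$. Therefore
$$\tfrac12\,\mathbb E[\mathrm{cap}(W(U))]\le\mathbb E[\mathrm{cap}(W(U)\setminus Z)]\le\mathbb E[\mathrm{cap}(B)]+\mathbb E[\mathrm{cap}(X)].\tag{6}$$

To bound the first term, apply Lemma 1 with $q$ the indicator of $W(Z)\times K$. Together with (4), this gives
$$\mathrm{cap}(B)\le\frac{\Gamma k|W(Z)|}{4\Gamma N}\le\frac14\,\mathrm{cap}(W(Z)).$$
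The elimination process on $Z$ is the elimination process on $U$ after the plans outside $Z$ are replaced by empty plans. The new plans are again exchangeable. Hence $\mathbb E[\mathrm{cap}(B)]\le\Psi/4$.

To bound the second term, take a maximum schedule in $X\times K$ and permute the channels uniformly at random. By Lemma 6, the result contains $(v,\kappa)$ with probability at most
$$\frac1k\min\Big\{1,\frac{72\,\Gamma Tk}{d_v}\Big\}\le\frac{144\,\Gamma T}{k+d_v},$$
where the minimum is 1 if $d_v=0$. By (1), $\mathbb E[\mathrm{cap}(X)]\le144\,\Gamma\,\Phi_T(P)$.

Taking the supremum in (6) yields $\Psi/2\le\Psi/4+144\,\Gamma\,\Phi_T(P)$, so $\Psi\le576\,\Gamma\,\Phi_T(P)$. The successes of the protocol in any one step form a schedule in $W(U)\times K$, which proves the theorem. □

Theorems 1(a) and 3 together give instance optimality.

**Corollary 1.** *For common availabilities and every $T\ge1$, the throughput of the protocol of Theorem 1 over $\lceil64T\log n\rceil$ steps is at least a constant fraction of the throughput of any anonymous protocol over $T$ steps on the same network.*

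A standard contention argument shows that a protocol that works for all instances needs the logarithmic slowdown. Let all links conflict on one channel, and wake each link independently with probability $p=2^{-j}$, where $1\le j\le\log n$. Until the first success, the awake links follow their plans. If $a$ of the $n$ programs plan to transmit in a given step, exactly one of them is awake with probability $ap(1-p)^{a-1}$. These probabilities sum to $O(1)$ over $j$. So for some $j$, a success occurs within $T$ steps only with probability $O(T/\log n)$. A protocol that knows the number of awake links has constant throughput from the first step.

We now evaluate the bound in the two standard interference models.

**Corollary 2.** *In the SINR model with uniform power and $\beta>1$, the best approximation factor of anonymous protocols over $T\ge4$ steps with static availabilities is $\Theta(1+\sqrt{n/T})$. The lower bound holds in the plane with one channel and no noise.*

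*Proof.* The upper bound is Theorem 1(b). For the lower bound, we may assume $T\le n$. Let $g=\lfloor\sqrt{n/T}\rfloor$, and split the links into $g$ groups of size at least $n/(2g)$. Choose $g$ distinct points on the unit circle, and place all senders of group $i$ at the $i$-th point. In each group, one *short* link has its receiver at distance $\varepsilon$ from its sender. All other links are *long* and have their receivers at the origin.

A long link receives weight 1 from every other link. A short link receives weight 1 from the other members of its group. For small $\varepsilon$, it receives weight at most $1/n$ from each remaining link. Since $\beta>1$, all this remains true if coinciding nodes are moved slightly apart.

The feasible sets are thus the sets of short links and the single long links. The graph is 2-independent with $\gamma=1$, and the optimum is $g$. A short link has load at least $n/(2g)$, so $\Phi_T\le1+g\cdot2gT/n\le3$. Theorem 3 gives a factor of $\Omega(g)$. □

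**Corollary 3.** *In unit-disk graphs with one static channel, the best approximation factor of anonymous protocols over $T\ge\log^2n$ steps is $\Theta((1+\log n/\log T)^2)$.*

*Proof.* Here links are points in the plane, and two links conflict with weight 1 if their distance is at most 1. We may assume that $n$ is large, and we count only awake links.

For the upper bound, put $s=T/\log n\ge\sqrt T$. Partition the plane into half-open squares of side $1/2$, and let $n_c$ be the number of links in square $c$. The links of a square form a clique, and all their neighbors lie in the $5\times5$ block centered at it. Call a nonempty square $c$ a *peak* if every square in its block has at most $sn_c$ links.

From a nonempty square that is not a peak, we can move to a square in its block with more than $s$ times as many links. After at most $\log_sn$ moves we reach a peak. The optimum is at most the number of nonempty squares, and hence at most $(4\log_sn+1)^2$ times the number of peaks.

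Choose uniformly one of the 25 classes of squares modulo 5 in both coordinates. In each peak of this class, choose a uniformly random link. The result is a schedule. It contains a link of peak $c$ with probability $1/(25n_c)$, and this link has load at most $25sn_c$. So $\Phi_s$ is at least $1/25$ times the number of peaks, and Theorem 1(a) gives the upper bound.

For the lower bound, let $r=\lfloor\log n/(4\log T)\rfloor$. We may assume $r\ge1$. At each integer point $(i,j)$ with $|i|+|j|\le r$, place $T^{2(r-|i|-|j|)}$ links. There are at most $(2r+1)^2\le\log^2n\le T$ points and at most $\sqrt n\log^2n\le n$ links. Put all remaining links at the origin.

The points with $i+j\equiv r\pmod 2$ yield a schedule of size $(r+1)^2$. Every point other than the origin has a neighboring point with at least $T^2$ times as many links, so it contributes at most $1/T$ to $\Phi_T$. The origin contributes at most 1. Thus $\Phi_T\le2$, and Theorem 3 applies. □

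These bounds use that a link does not know its place in the network. When only the availabilities change, one might hope that links can learn the network and the availability statistics once and then adapt quickly. Our last result rules this out, already in a single collision domain.

**Theorem 4.** *Let all $n$ links conflict pairwise, and let $k=n$. For every $\tau\ge1$ there is a distribution of availabilities such that, if they are drawn afresh for each block of $\tau$ steps, every protocol has throughput*
$$O\Big(\sqrt{\tau\log(n)/n}\Big)\cdot\mathbb E\big[\overline{\mathrm{OPT}}\big]$$
*over any number of blocks. This holds even if the links know their identities and the distribution, and share random bits.*

*Proof.* Let $m=\lceil\sqrt{n\tau\log n}\rceil$. We may assume $m\le n/4$, as the claim is trivial otherwise. Form $m$ disjoint groups of $g=\lfloor n/m\rfloor\ge4$ channels. In each group $j$, choose a uniformly random set $H_j$ of two channels, and let $H=\bigcup_jH_j$.

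Given $H$, the links draw their availabilities independently. A link picks a uniformly random group and receives from it a uniformly random channel outside $H$, which we call its *hidden* channel. From every other group $j$, it receives a uniformly random channel of $H_j$.

Given $H$, the $n$ hidden channels are independent and uniform among $m(g-2)\ge3n/8$ channels. In expectation, $\Omega(n)$ of them are distinct, so $\mathbb E[\overline{\mathrm{OPT}}]=\Omega(n)$. The channels of $H$ carry at most $2m$ successes per step.

Fix a block and a link $v$, and let $\varepsilon$ be the probability that $v$ transmits on its hidden channel during the block. We claim that $\varepsilon=O(\tau\log(n)/m)$. Suppose that $\varepsilon>0$. We use the lower bound for unique disjointness [12, 15]. If Alice and Bob hold $x,y\in\{0,1\}^m$ with at most one common 1, then deciding whether there is one, with error at most $1/3$, takes $\Omega(m)$ bits of communication, even with public randomness.

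Using public randomness, Alice and Bob permute the coordinates uniformly. In every group $j$, they choose a uniformly random triple $(c_j^1,c_j^2,c_j^3)$ of distinct channels. They also publicly sample all random bits of the protocol and the availabilities of all earlier blocks, which are independent of the current block.

Alice gives link $v$ the channel $c_j^1$ if $x_j=0$, and $c_j^2$ if $x_j=1$. Bob sets $H_j=\{c_j^1,c_j^2\}$ if $y_j=0$, and $H_j=\{c_j^1,c_j^3\}$ if $y_j=1$. He then draws the availabilities of all other links given $H$. Alice's channel in group $j$ lies outside $H$ exactly when $x_j=y_j=1$.

They simulate the block with $O(\tau\log n)$ bits. In each step, Alice announces the action of $v$, and Bob returns its feedback. Bob accepts if $v$ uses a channel outside $H$. On disjoint inputs he never accepts. On intersecting inputs, $H$ and the availabilities have exactly the distribution defined above, so he accepts with probability $\varepsilon$.

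Repeating this $\lceil2/\varepsilon\rceil$ times solves unique disjointness with error at most $e^{-2}$. Hence $\tau\log(n)/\varepsilon=\Omega(m)$, as claimed. The expected number of successes in any step is therefore at most $2m+O(n\tau\log(n)/m)=O(m)$. □

This construction also explains why Corollary 1 is restricted to common availabilities. With high probability, the links have pairwise different channel sets. A protocol designed for the drawn instance can then recognize each link by its set and play an optimal schedule immediately, whereas no protocol can do so for all instances.

By Theorems 2 and 4, the persistence needed for a constant-factor approximation under arbitrary correlation lies between $\Omega(n/\log n)$ and $O(n)$ when there are $n$ channels. Closing this gap is an open problem. It also remains open whether $O(n)$ steps suffice in the model of [5], where independent availabilities are redrawn in every step. Static availabilities are a special case of that model, so by Corollary 2 anonymous protocols need $\Omega(n)$ steps there.
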